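# Gapped spin chains: polynomial-size neural quantum states in random and sign-free bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix product states rest on a theorem: in one dimension, a spectral gap forces a compact representation. We prove the counterpart for neural quantum states. After independent random single-qubit rotations, the unique ground state of any gapped chain of $n$ qubits is, with high probability, within infidelity $\varepsilon$ of a restricted Boltzmann machine with $\mathrm{poly}(n/\varepsilon)$ hidden units, each coupled to $O(\log(n/\varepsilon))$ neighboring spins. No rotation is needed if the amplitudes are nonnegative, so the Marshall sign rule provably selects a good basis for such chains. The weights can be computed, and the network sampled, in polynomial time. In an arbitrary basis, one length determines the required range of the network up to a logarithm. We also give gapped chains with provably bad bases. The main step is a proof that measurement-induced entanglement decays exponentially in random and sign-free bases, without assuming translation invariance or finite bond dimension.

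***Introduction.*** A variational ansatz is on firm ground once a physical property is known to imply that it is efficient. For matrix product states (MPS), that property is the spectral gap of a spin chain [1]. Neural quantum states (NQS) were first demonstrated with a restricted Boltzmann machine (RBM) [2], but the corresponding statement for RBMs has been missing. An MPS can be converted to a deep Boltzmann machine [3,4], or to a feedforward network whose depth grows with system size [5]. For a single hidden layer, the general evidence has been perturbative [6] or numerical [7].

The choice of basis is part of the difficulty. Building on Walsh-spectral ideas [8], Paul, Chen, Jiang, Zhao and Luo [9] introduced *Walshness* and proposed minimizing it over local bases. They showed that bounded Walshness gives a small multilayer perceptron, and that bounded *multiplicative* Walshness gives a small RBM. These criteria leave open which ground states have a good basis. Walshness itself is additive, so it is extensive even for a chain of independent dimers.

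A second line of work concerns the correlations that survive a measurement. Yang, Soleimanifar, Bergamaschi and Preskill [10] showed that exponential decay of conditional mutual information gives networks of depth $O(\log\log n)$ for the Born probabilities. They proved this decay for random shallow one-dimensional circuits and observed it numerically in gapped models. Hastings [11] obtained a quasi-local form for nonnegative states of zero correlation length. Aragonés-Soria, Åberg, Park and Kastoryano [12] proved exponential decay for translation-invariant injective MPS that satisfy a generic purity condition. Their constants depend on the MPS, whereas approximating a general ground state requires growing bond dimension. Decay in generic bases is expected for gapped chains [13,14], but to our knowledge has not been proved.

This leaves two questions. Does *every* gapped chain have a local basis in which it is a small neural network? Can that basis be found at large system size?

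We answer both affirmatively. A random basis works, and so does any basis that removes the signs. The End Matter constructs the network, and the Supplemental Material contains the remaining proofs.

***Main definitions and results.*** Let $\psi$ be a unit vector on a chain of $n\ge2$ qubits, and let $\rho_x$ be its reduced state on the sites $>x$. We call $\psi$ *short-ranged*, with parameters $\Lambda,\xi\ge1$ and $0<\beta<1$, if

$$|\langle XY\rangle-\langle X\rangle\langle Y\rangle|\le\Lambda e^{-g/\xi}\|X\|\|Y\|,\tag{1}$$

$$\operatorname{tr}\rho_x^{1-\beta}\le\Lambda,\tag{2}$$

for all $x,g\ge0$, all $X$ on the sites $\le x$, and all $Y$ on the sites $>x+g$. Both conditions are invariant under single-site unitaries. Constants $C,c>0$ depend only on $\Lambda,\xi,\beta$ and on any displayed subscript.

A *gapped chain* is a Hamiltonian $\sum_i h_i$ with $\|h_i\|\le1$, fixed interaction range, a unique ground state, and a gap bounded below independently of $n$. Its ground state is short-ranged, with parameters set by the range and the gap. Equation (1) is exponential clustering, whose prefactor depends only on the boundaries of the supports [15]. Equation (2) is the Rényi area law [1,16]. Rings are included by ordering their sites as $1,n,2,n-1,\dots$.

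An RBM with complex parameters and $M$ hidden units has amplitudes

$$\psi_{\rm RBM}(\boldsymbol s)\propto e^{\sum_ia_i(-1)^{s_i}}\prod_{j=1}^M2\cosh\Big(b_j+\sum_iW_{ji}(-1)^{s_i}\Big).$$

It has *range* $R$ if each hidden unit couples only to spins within $R$ consecutive sites.

A local basis $U=\bigotimes_jU_j$ has axes $\hat{\boldsymbol n}_j$, defined by $U_j^\dagger Z_jU_j=\hat{\boldsymbol n}_j\cdot\boldsymbol\sigma_j$. We call it *$\kappa$-random*, for $\kappa>0$, if the $U_j$ are independent and $\mathbb E[\hat{\boldsymbol n}_j\hat{\boldsymbol n}_j^{\mathsf T}]\ge\kappa I$. Haar-random and random Pauli bases have $\kappa=1/3$. Drawing each axis uniformly within a small angle $\omega$ of any prescribed axis gives $\kappa=\Omega(\omega^2)$.

**Theorem 1 (RBM representability).** *Let $\psi$ be short-ranged, fix $\kappa>0$, and let $0<\varepsilon\le1/3$. An RBM of range $O(\log(n/\varepsilon))$ with $(n/\varepsilon)^{O(1)}$ hidden units has infidelity at most $\varepsilon$ with*

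*(a) $\psi$ itself, if its amplitudes are nonnegative;*

*(b) $U\psi$, with probability at least $1-\varepsilon$ over a $\kappa$-random basis $U$.*

*Single-spin Metropolis sampling of this RBM mixes in time $\mathrm{poly}(n/\varepsilon)$. For a gapped chain, a randomized classical algorithm computes the weights from the Hamiltonian and the basis in time $\mathrm{poly}(n/\varepsilon)$.*

The RBM has the form $e^K$, where the Walsh degree of $K$ is at most the range. Multiplicative Walshness never exceeds this degree [9]. In these bases, every gapped ground state is therefore $\varepsilon$-close to a state with $\mathrm W^*_\alpha(K)=O(\log(n/\varepsilon))$ for all $\alpha$.

One quantity governs the theorem. For an interval $B$, split a configuration as $(\boldsymbol l,\boldsymbol b,\boldsymbol r)$, its parts to the left of $B$, inside $B$, and to the right. Define the *factorization defect*

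$$\delta(B)=\min_{f,f'}\sum_{\boldsymbol l,\boldsymbol b,\boldsymbol r}\big|\psi(\boldsymbol l,\boldsymbol b,\boldsymbol r)-f(\boldsymbol l,\boldsymbol b)f'(\boldsymbol b,\boldsymbol r)\big|^2=\mathbb E_{\boldsymbol b}[1-\mu_1(\boldsymbol b)].\tag{3}$$

Here $\mu_1\ge\mu_2\ge\cdots$ are the squared Schmidt coefficients between the two sides after measuring $B$ with outcome $\boldsymbol b$. This measure of measurement-induced entanglement also appears in Ref. [12].

The *factorization length* $\ell_{\rm F}[\psi]$ is the least $L\ge1$ such that $\delta(B)\le1/3$ on every interval of length $L$. Let $R_\varepsilon[\psi]\ge1$ be the least range of an RBM, of any width, that has infidelity at most $\varepsilon$ with $\psi$.

**Theorem 2 (Two-sided characterization).** *For short-ranged $\psi$, in any local basis and for $0<\varepsilon\le1/3$,*

$$\ell_{\rm F}[\psi]\le R_\varepsilon[\psi]\le C\,\ell_{\rm F}[\psi]\log(n/\varepsilon).$$

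*Moreover, $\min_U\ell_{\rm F}[U\psi]\le C$, where the minimum is over local bases.*

Both theorems rest on the following decay estimates.

**Theorem 3 (Measurement-induced entanglement).** *Let $\psi$ be short-ranged and let $B$ be any interval.*

*(a) If $\psi$ is nonnegative, then $\delta(B)\le Ce^{-c|B|}$.*

*(b) In a $\kappa$-random basis, $\mathbb E\,\delta(B)\le Ce^{-c\kappa^C|B|}$.*

*(c) In any basis, if $\delta\le\frac12-\nu$ on all intervals of some length $L$, with $\nu>0$, then $\delta(B)\le Ce^{-c_\nu|B|/L}$.*

The average post-measurement entanglement entropy, and the conditional mutual information $I(\boldsymbol l:\boldsymbol r\,|\,\boldsymbol b)$, are at most $C\sqrt{\delta(B)}$ (Fact 2). This establishes the hypothesis of Ref. [10] for gapped chains in these bases.

The proof has two stages. First we make $\delta$ small at one constant length. In a random basis, an entangled conditional state must reveal information about the left half-chain to the next few measurements, and the total available information is bounded. For (a) and (c), we find an interval whose outcomes affect each side essentially only through the nearest third. Equation (1) then applies to observables that depend on the entire outcome.

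The second stage turns smallness at one length into exponential decay. Truncating to a fixed bond dimension would leave an additive error that does not decay. Instead we keep every Schmidt vector. One of weight $e^{-h}$ is forgotten after $O(h)$ sites, and the next measured block then contracts its contribution. Summing over $h$ gives a renewal inequality in which the errors multiply.

***Bad bases.*** The conclusion of Theorem 1 cannot hold in every basis. Call a family of normalized wavefunctions *shallow* if constant-depth, polynomial-size threshold circuits compute its amplitudes to additive error $2^{-n}$. Such circuits evaluate iterated sums and products, and hence Taylor polynomials [17]. The class therefore contains fully connected RBMs with polynomially many hidden units, polynomially bounded parameters, and normalizing factor at most $e^{\mathrm{poly}(n)}$.

**Theorem 4 (Basis dependence).** *There are gapped chains whose ground states have the following properties in the computational basis.*

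*(a) Every $e^K$ within infidelity $1/100$ has Walsh degree $\deg K=\Omega(\sqrt n)$. Every RBM of this accuracy has a hidden unit coupled to $\Omega(\sqrt n)$ spins.*

*(b) No shallow family reaches infidelity $1/100$, unless the nonuniform circuit classes $\mathsf{TC}^0$ and $\mathsf{NC}^1$ coincide.*

Random rotations of any fixed small angle remove both obstructions. The example in (a) also shows that the threshold $1/2$ in Theorem 3(c) is sharp, and that the range $O(\log n)$ in Theorem 1(b) cannot be improved.

***Outlook.*** In one dimension, a gap guarantees a compact single-layer network once the basis is chosen well, and the choice requires no optimization. Nonnegativity alone suffices, which justifies the Marshall rule for bipartite antiferromagnetic chains and ladders with a unique gapped ground state.

Several questions remain. Our polynomial exponents depend on the gap and on $\kappa$, and we have not optimized them. The algorithm passes through an MPS, so it does not show that gradient descent finds the weights. Critical states and GHZ-like superpositions fall outside Eqs. (1) and (2). In two dimensions, even random shallow circuits can generate long-range measurement-induced entanglement [18], so the sign-free statement is the more plausible one to extend.

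# End Matter

## Constructing the RBM

**Proposition 1 (Factorization and RBMs).** *Let $\psi$ be any unit vector.*

*(a) An RBM of range $R$ has infidelity at least $\delta(B)$ with $\psi$, for every interval with $|B|\ge R$.*

*(b) Cut the chain into blocks $B_1,\dots,B_m$ of length $\ell<n$, the last possibly shorter. If $\sum_j\sqrt{\delta(B_j)}\le\sqrt\varepsilon/2$ with $0<\varepsilon<1$, then an RBM of range $2\ell$ with at most $n4^\ell$ hidden units has infidelity at most $\varepsilon$.*

*Proof.* The infidelity with a vector $\widetilde\psi$ equals $\min_{z\in\mathbb C}\|\psi-z\widetilde\psi\|^2$. In (a), no hidden unit touches both sides of $B$. Every multiple of the RBM is therefore a candidate in Eq. (3).

For (b), let $w_j(\boldsymbol b)$ be a leading right Schmidt vector after outcome $\boldsymbol b$ on $B_j$, with $w_m=1$. The projectors

$$Q_j=\sum_{\boldsymbol b}|\boldsymbol b\rangle\langle\boldsymbol b|\otimes|w_j(\boldsymbol b)\rangle\langle w_j(\boldsymbol b)|\tag{4}$$

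satisfy $\|(1-Q_j)\psi\|^2=\delta(B_j)$. Telescoping gives $\|\psi-Q_m\cdots Q_2\psi\|\le\sqrt\varepsilon/2$. The amplitudes of $Q_m\cdots Q_2\psi$ are $\prod_{j=1}^{m-1}f_j(\boldsymbol b_j,\boldsymbol b_{j+1})$, where

$$f_1=\langle\boldsymbol b_1,\boldsymbol b_2,w_2(\boldsymbol b_2)|\psi\rangle,\qquad f_j=\langle\boldsymbol b_{j+1},w_{j+1}(\boldsymbol b_{j+1})|w_j(\boldsymbol b_j)\rangle\quad(j\ge2).$$

Give $f_1$ the Euclidean norm, and give each later factor the norm $\max_{\boldsymbol b_j}\|f_j(\boldsymbol b_j,\cdot)\|$. All these norms are at most one. For arbitrary factors, summing from the right shows that the norm of the product is at most the product of their norms.

Put $\tau=\sqrt\varepsilon/(4n2^\ell)$, and raise the modulus of each entry below $\tau$ to $\tau$. Each factor changes by at most $2^\ell\tau$ in norm. The product changes by at most $(1+2^\ell\tau)^n-1\le\sqrt\varepsilon/2$. We now have

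$$\tau\le|f_j|\le1,\qquad\|\psi-e^K\|\le\sqrt\varepsilon,\qquad K=\sum_j\log f_j.\tag{5}$$

The Walsh expansion of $K$ has at most $n4^\ell$ monomials, each within $2\ell$ consecutive sites. The one-hidden-unit lemma of Ref. [9] states that $\exp[z\prod_{i\in A}(-1)^{s_i}]$, for any $z\in\mathbb C$, is proportional to an RBM with at most one hidden unit, coupled only to $A$. Multiplying these RBMs proves (b). ∎

## Sampling and computing the RBM

Let $\pi\propto|e^K|^2$. A Metropolis step proposes a uniformly random spin flip and accepts it with probability $\frac12\min\{1,\pi(\boldsymbol s')/\pi(\boldsymbol s)\}$. A spin enters at most two factors, so by Eq. (5) each flip has transition probability at least $\tau^4/2n$.

Join $\boldsymbol s$ to $\boldsymbol t$ by correcting spins from left to right. The flip at site $i$ starts from $\boldsymbol z=(\boldsymbol t_{<i},\boldsymbol s_{\ge i})$. Given this flip, the pair is determined by $\boldsymbol z'=(\boldsymbol s_{<i},\boldsymbol t_{\ge i})$. At most two factors straddle the cut, so

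$$\pi(\boldsymbol s)\pi(\boldsymbol t)\le\tau^{-8}\pi(\boldsymbol z)\pi(\boldsymbol z').$$

Summing over $\boldsymbol z'$ bounds the congestion by $2n\tau^{-12}$. The inverse spectral gap is at most the congestion times the longest path length [19], hence at most $2n^2\tau^{-12}$. Since $\min\pi\ge2^{-n}\tau^{2n}$, the mixing time is $\mathrm{poly}(n/\varepsilon)$ when $\ell=O(\log(n/\varepsilon))$.

For a gapped chain, the algorithm of Ref. [20] returns, with high probability, an MPS within distance $\eta$ of the ground state in time $\mathrm{poly}(n/\eta)$. By Eq. (3), $\sqrt{\delta(B)}$ is the distance to a fixed set, so it changes by at most $\eta$. We may therefore apply Proposition 1 to the rotated MPS, with accuracy $\varepsilon/4$ and $\eta=\sqrt\varepsilon/8n$. Each $w_j(\boldsymbol b)$ is found by an MPS Schmidt decomposition, and each entry of $f_j$ is an MPS overlap. There are at most $n4^\ell$ entries, and a Walsh transform of each $\log f_j$ gives the weights.

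# Supplemental Material

## I. Overview

Section II collects elementary facts. Section III shows that a small defect at one length implies exponential decay. Section IV supplies that length in each case of Theorem 3. Section V assembles Theorems 1–3, and Section VI proves Theorem 4.

## II. Definitions and properties

We keep $\psi$ fixed and rotate the basis vectors $|\boldsymbol b\rangle$ instead. Write $(x,y]=\{x+1,\dots,y\}$. For a vector $u$, let $u_{\boldsymbol b}=\langle\boldsymbol b|u\rangle$ be the partial inner product. The letter $p$ denotes Born probabilities, and averages omit outcomes of probability zero. For operators, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator, trace and Hilbert–Schmidt norms. Logarithms are natural.

**Fact 1.** *The defect $\delta(B)$ depends only on the basis inside $B$, cannot increase when $B$ is enlarged, and vanishes if $B$ touches an end of the chain.*

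All three statements are immediate from Eq. (3).

Let $\Pi_x^h$ project onto the eigenvalues of $\rho_x$ strictly above $e^{-h}$. Then $\Pi_x^0=0$, and with Eq. (2),

$$\Pi_x^h\le e^h\rho_x,\qquad\operatorname{rank}\Pi_x^h\le e^h,\qquad\langle1-\Pi_x^h\rangle\le\Lambda e^{-\beta h}.\tag{S1}$$

The von Neumann entropy of $\rho_x$ is at most $S_*=\max\{1,\beta^{-1}\log\Lambda\}$. By Holevo's bound, $S_*$ also bounds the mutual information between outcomes on the two sides of any cut.

**Fact 2.** *Let $\sigma_{\boldsymbol b}$ be the state to the left of $B$ after outcome $\boldsymbol b$. Then*

$$I(\boldsymbol l:\boldsymbol r\,|\,\boldsymbol b)\le\mathbb E\,S(\sigma_{\boldsymbol b})\le\frac2\beta\sqrt{\Lambda\,\delta(B)}.$$

*Proof.* The first inequality is Holevo's bound. Comparison with the Rényi entropy of index $1-\beta/2$ gives

$$S(\sigma_{\boldsymbol b})\le\frac2\beta\sum_{j\ge2}\mu_j^{1-\beta/2}\le\frac2\beta(1-\mu_1)^{1/2}\big(\operatorname{tr}\sigma_{\boldsymbol b}^{1-\beta}\big)^{1/2}.$$

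Average using Cauchy–Schwarz, concavity of $\operatorname{tr}\sigma^{1-\beta}$, and Eq. (2). ∎

The next estimate is a standard use of clustering; compare Proposition 4.4 of Ref. [21].

**Lemma 1 (Forgetting a Schmidt vector).** *If $Y$ acts on the sites $>x+g$, then*

$$\|\Pi_x^h(Y-\langle Y\rangle)\Pi_x^h\|\le\Lambda e^{h-g/\xi}\|Y\|.$$

*Proof.* By the Schmidt decomposition, unit vectors $w,w'\in\operatorname{ran}\Pi_x^h$ can be written as $w=\langle v|\psi\rangle$ and $w'=\langle v'|\psi\rangle$, with $v,v'$ on the sites $\le x$ and of norm at most $e^{h/2}$. For $X=|v'\rangle\langle v|$, we have $\langle XY\rangle=\langle w'|Y|w\rangle$ and $\langle X\rangle=\langle w'|w\rangle$. Apply Eq. (1). ∎

## III. From one length to exponential decay

We track entanglement through antisymmetric products, as in the finite-dimensional theory of quantum trajectories [12,22]. The use of a weighted norm is analogous to proofs of Harris's ergodic theorem [23].

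**Lemma 2 (Amplification).** *There is a constant $\delta_0>0$, depending only on $\Lambda,\xi,\beta$, with the following property. Suppose the $U_j$ are independent, possibly deterministic, and $\mathbb E\,\delta(I)\le\delta_0$ for every interval $I$ of length $L\ge1$. Then $\mathbb E\,\delta(B)\le Ce^{-c|B|/L}$ for every interval $B$.*

*Proof.* **Step 1: the quantity to contract.** Fix $y$. Let $P_-$ be the antisymmetric projector on two copies of the sites $>y$. For $x\le y$, let $u,v$ be vectors on the sites $>x$, each tensored with an arbitrary finite-dimensional auxiliary space. Define

$$N_x(u,v)=\sum_{\boldsymbol b\text{ on }(x,y]}\|P_-(u_{\boldsymbol b}\otimes v_{\boldsymbol b})\|.$$

This is a seminorm of $u\otimes v$, and $N_x(u,v)\le\|u\|\|v\|$ by Cauchy–Schwarz.

Put $\theta=\beta/8$. For vectors supported on $\operatorname{supp}\rho_x$, define

$$\|u\|_x=\|\rho_x^{-\theta/2}u\|\ge\|u\|,\qquad\Gamma_x=\sup_{u,v}\frac{N_x(u,v)}{\|u\|_x\|v\|_x}\le1.$$

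The random variable $\Gamma_x$ depends only on the basis in $(x,y]$.

Take $u=v=\psi$, with the sites $\le x$ as the auxiliary space. Then

$$\|P_-(\psi_{\boldsymbol b}\otimes\psi_{\boldsymbol b})\|^2=\tfrac12p(\boldsymbol b)^2\Big(1-\sum_j\mu_j^2\Big)\ge\tfrac12p(\boldsymbol b)^2(1-\mu_1)^2.$$

Since $\|\psi\|_x^2=\operatorname{tr}\rho_x^{1-\theta}\le\Lambda$, it follows that

$$\delta((x,y])\le\sqrt2\,\Lambda\,\Gamma_x.\tag{S2}$$

For $x\le z\le y$, we have $N_x(u,v)=\sum_{\boldsymbol b\text{ on }(x,z]}N_z(u_{\boldsymbol b},v_{\boldsymbol b})$. Whenever $u,v$ are supported on $\operatorname{supp}\rho_z$, Cauchy–Schwarz therefore gives

$$N_x(u,v)\le\Gamma_z\|u\|_z\|v\|_z.\tag{S3}$$

**Step 2: contraction at a given Schmidt weight.** Let $0<\delta_0\le1$, to be fixed later. No constant $C$ in this step depends on it. For an integer $h\ge1$, set

$$g_h=\lceil\xi(2h+\log(\Lambda/\delta_0))\rceil,\qquad d_h=g_h+L.$$

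Suppose $z=x+d_h\le y$, and let $I=(x+g_h,z]$. Let $u,v$ be unit vectors fixed by $\Pi_x^h$. By Lemma 1, every contraction $Y$ on the sites $>x+g_h$ satisfies

$$|\langle u|Y|u\rangle-\langle Y\rangle|\le\delta_0e^{-h}.\tag{S4}$$

Let $Q$ be the projector (4) for the interval $I$. Equation (S4) gives $\|(1-Q)u\|^2\le\delta(I)+\delta_0$.

To control the weighted norms, let $T\in\{1,Q,1-Q\}$, $Y_t=1-\Pi_z^t$, and $q_t=\langle Y_t\rangle$. Each Schmidt vector in $Q$ is an eigenvector of the corresponding conditional state on the sites $>z$. Hence

$$\langle QY_tQ\rangle+\langle(1-Q)Y_t(1-Q)\rangle=q_t,$$

so $\langle TY_tT\rangle\le q_t$. Equations (S1) and (S4) now give two bounds, which we combine:

$$\|Y_tTu\|^2\le\min\{e^hq_t,\;q_t+e^{-h}\}\le2\sqrt{q_t}\le2\sqrt\Lambda\,e^{-\beta t/2}.$$

The result is independent of $h$. Letting $t\to\infty$ shows that $Tu$ is supported on $\operatorname{supp}\rho_z$. Summing over the shells $\Pi_z^{t+1}-\Pi_z^t$ gives

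$$\|\rho_z^{-\theta}Tu\|^2\le2\sqrt\Lambda\sum_{t\ge0}e^{2\theta(t+1)-\beta t/2}\le C.$$

Since $\|w\|_z^2\le\|w\|\,\|\rho_z^{-\theta}w\|$, we obtain

$$\|Tu\|_z\le C,\qquad\|(1-Q)u\|_z\le C(\delta(I)+\delta_0)^{1/4}.$$

The same bounds hold for $v$.

For each outcome $\boldsymbol b$ on $(x,z]$, both $(Qu)_{\boldsymbol b}$ and $(Qv)_{\boldsymbol b}$ are products of an auxiliary vector with the *same* vector on the sites $>z$. Therefore $N_x(Qu,Qv)=0$. Expand

$$u\otimes v=Qu\otimes Qv+(1-Q)u\otimes v+Qu\otimes(1-Q)v$$

and apply Eq. (S3) to the last two terms. This yields

$$N_x(u,v)\le C(\delta(I)+\delta_0)^{1/4}\,\Gamma_z.\tag{S5}$$

**Step 3: the renewal inequality.** Now let $\|u\|_x=\|v\|_x=1$. The shell $u^h=(\Pi_x^h-\Pi_x^{h-1})u$ has norm at most $e^{-\theta(h-1)/2}$, and likewise for $v$. Write

$$u\otimes v=\sum_{h\ge1}\big(u^h\otimes\Pi_x^hv+\Pi_x^{h-1}u\otimes v^h\big).$$

Use Eq. (S5) when $x+d_h\le y$, and the trivial bound on $N_x$ otherwise. Take the supremum over $u,v$, and then the expectation over the basis. The two random factors in Eq. (S5) depend on disjoint sets of sites, so they are independent. By Jensen's inequality, $\gamma_x=\mathbb E\,\Gamma_x$ satisfies

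$$\gamma_x\le C_1\sum_{h\ge1}e^{-\theta h/2}\times\begin{cases}\delta_0^{1/4}\gamma_{x+d_h},&x+d_h\le y,\\1,&x+d_h>y,\end{cases}\tag{S6}$$

where $C_1\ge1$ is independent of $\delta_0$ and $L$.

Set $C_2=eC_1\sum_{h\ge1}e^{-\theta h/4}$ and $\delta_0=C_2^{-4}$, and define

$$\lambda=\min\Big\{\frac\theta{8\xi},\ \frac1{L+1+\xi\log(\Lambda/\delta_0)}\Big\}\ge\frac cL.$$

Then $\lambda d_h\le1+\theta h/4$.

We prove $\gamma_x\le C_2e^{-\lambda(y-x)}$ by downward induction from $x=y$. Both cases in Eq. (S6) are at most $e^{\lambda d_h}e^{-\lambda(y-x)}$: the first by the induction hypothesis, and the second because $d_h>y-x$. Summing over $h$ closes the induction. Equation (S2) completes the proof. ∎

## IV. A small defect at one length

### A. Random bases

We use the growth of purity under measurement, an idea of Maassen and Kümmerer [24].

**Lemma 3.** *For each $\eta>0$ there is $L\le C_\eta\kappa^{-C_\eta}$ such that, in a $\kappa$-random basis, $\mathbb E\,\delta(B)\le\eta$ whenever $|B|=L$.*

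*Proof.* Let $B=(x,x+kg]$, and measure its $k$ blocks of length $g$ from left to right. Let $\sigma_i$ be the state of the sites $\le x$, conditioned on the bases and outcomes in the first $i$ blocks. This is a martingale, so

$$\sum_{i=0}^{k-1}\mathbb E\|\sigma_{i+1}-\sigma_i\|_2^2=\mathbb E\operatorname{tr}\sigma_k^2-\operatorname{tr}\sigma_0^2\le1.$$

Fix an $i$ whose term is at most $1/k$, and put $z=x+ig$. After $i$ blocks, the normalized state has a Schmidt decomposition $\phi=\sum_j\sqrt{\mu_j}\,v_j\otimes w_j$, with $w_j$ on the sites $>z$. Its right marginal averages to $\rho_z$. Hence $\epsilon_h=\|(1-\Pi_z^h)\phi\|$ satisfies $\mathbb E\,\epsilon_h^2\le\Lambda e^{-\beta h}$.

Suppose $\mu_2>0$. Let $\chi_1,\chi_2$ be the marginals of $w_1,w_2$ on the next block. Let $f=\|\sqrt{\chi_1}\sqrt{\chi_2}\|_1$ and $D=\frac12\|\chi_1-\chi_2\|_1$. The Fuchs–van de Graaf inequality gives $f+D\ge1$, so it suffices to bound $\mu_2f$ and $\mu_2D$.

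By Uhlmann's theorem, $f=|\langle w_2|V|w_1\rangle|$ for a unitary $V$ on the sites $>z+g$. Put $W=V-\langle V\rangle$, so that $\|W\|\le2$. Since $w_1\perp w_2$,

$$\mu_2f\le\big|\langle\phi|\big(|v_2\rangle\langle v_1|\otimes W\big)|\phi\rangle\big|\le\|\Pi_z^hW\Pi_z^h\|+4\epsilon_h\le\Lambda e^{h-g/\xi}+4\epsilon_h.\tag{S7}$$

Next let $p_1,p_2,p$ be the outcome distributions on the next block for $w_1,w_2,\phi$. After outcome $\boldsymbol b$, we have $\langle v_j|\sigma_{i+1}|v_j\rangle=\mu_jp_j(\boldsymbol b)/p(\boldsymbol b)$. Consequently,

$$\mu_2\|p_1-p_2\|_1\le\sum_{j=1,2}\mu_j\|p_j-p\|_1\le2\,\mathbb E_{\boldsymbol b}\|\sigma_{i+1}-\sigma_i\|_2.\tag{S8}$$

On one qubit, the quadratic form $O\mapsto\mathbb E_U\sum_b|\langle b|O|b\rangle|^2$ has matrix $1\oplus\mathbb E[\hat{\boldsymbol n}\hat{\boldsymbol n}^{\mathsf T}]\ge\kappa I$ in the normalized Pauli basis. Taking tensor products gives $\mathbb E_U\|p_1-p_2\|_2^2\ge\kappa^g\|\chi_1-\chi_2\|_2^2$. Also $\|p_1-p_2\|_2\le\|\chi_1-\chi_2\|_2$ in every basis. Thus

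$$\mathbb E_U\|p_1-p_2\|_1\ge\kappa^g\|\chi_1-\chi_2\|_2\ge2(\kappa/\sqrt2)^gD.$$

Combining this with Eqs. (S7) and (S8), and averaging over the first $i$ blocks,

$$\mathbb E\,\mu_2\le\Lambda e^{h-g/\xi}+4\sqrt\Lambda\,e^{-\beta h/2}+(\sqrt2/\kappa)^gk^{-1/2}.$$

Finally, the rank bound in Eq. (S1) gives $\|\Pi_z^{h'}\phi\|^2\le\mu_1+e^{h'}\mu_2$ for every $h'$. By Fact 1,

$$\mathbb E\,\delta(B)\le\mathbb E(1-\mu_1)\le\Lambda e^{-\beta h'}+e^{h'}\,\mathbb E\,\mu_2.$$

Choose $h',h,g,k$ large, in that order. Only $k$ depends on $\kappa$, and $k=\lceil C_\eta\kappa^{-2g}\rceil$ suffices. ∎

### B. Clustering of outcome-dependent observables

Fix a basis. For an outcome $\boldsymbol b$ on an interval $B$, define positive contractions $X_{\boldsymbol b}$ to the left of $B$ and $Y_{\boldsymbol b}$ to its right, in either of two ways:

- (i) They are the two reduced states after the outcome.
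- (ii) They project onto the unit vectors with entries $\sqrt{p(\boldsymbol l|\boldsymbol b)}$ and $\sqrt{p(\boldsymbol r|\boldsymbol b)}$.

Set $X_B=\sum_{\boldsymbol b}X_{\boldsymbol b}\otimes|\boldsymbol b\rangle\langle\boldsymbol b|$ and $Y_B=\sum_{\boldsymbol b}|\boldsymbol b\rangle\langle\boldsymbol b|\otimes Y_{\boldsymbol b}$. Their supports overlap on all of $B$, so Eq. (1) does not apply directly.

**Lemma 4.** *For either choice, any $\zeta>0$ and any $L\ge1$, every interval of length at least $C_\zeta L$ contains an interval $B$ with $|B|\ge L$ and*

$$|\langle X_BY_B\rangle-\langle X_B\rangle\langle Y_B\rangle|\le\zeta.$$

*Proof.* In case (i), let $J_x(\ell)$ be the expected purity of the sites $\le x$ after measuring $(x,x+\ell]$. In case (ii), let it be the mutual information between the outcomes on these two regions. In both cases $J_x$ is nondecreasing, with values in $[0,S_*]$.

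Let $\boldsymbol b=(\boldsymbol b_1,\boldsymbol b_2,\boldsymbol b_3)$ be the outcomes on the thirds of $B=(x,x+3\ell]$. Then

$$\mathbb E\|X_{\boldsymbol b}-X_{\boldsymbol b_1}\|^2\le J_x(3\ell)-J_x(\ell).\tag{S9}$$

In case (i), this follows from orthogonality of martingale increments. In case (ii), it follows from the chain rule and $\|\sqrt p-\sqrt q\|_2^2\le D_{\rm KL}(p\|q)$. Define $J'_y$ by reflection, so that the analogous bound holds for $Y_{\boldsymbol b}-Y_{\boldsymbol b_3}$ with $y=x+3\ell$.

Take an interval of length $2w$, where $w=3^k\ell_0$. Let $x$ range over its first $w$ cuts, and let $\ell=3^i\ell_0$ with $0\le i<k$. For fixed $x$, the increments in Eq. (S9) sum to at most $S_*$. The reflected increments sum to at most $S_*$ for each of the at most $2w$ values of $y$. Among the $wk$ pairs $(x,i)$, one therefore has both increments at most $3S_*/k$.

For this pair, let $B_1,B_3$ be the outer thirds of $B$. Then

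$$\|(X_B-X_{B_1})\psi\|,\ \|(Y_B-Y_{B_3})\psi\|\le\sqrt{3S_*/k}.$$

The supports of $X_{B_1}$ and $Y_{B_3}$ are separated by $\ell\ge\ell_0$ sites. By Eq. (1), the covariance in the lemma is at most $4\sqrt{3S_*/k}+\Lambda e^{-\ell_0/\xi}$. Choose $k$ large depending on $\zeta$, and let $\ell_0$ be the larger of $L$ and a large constant depending on $\zeta$. ∎

### C. Sign-free bases

**Lemma 5.** *If $\psi$ is nonnegative, then for each $\eta>0$ we have $\delta\le\eta$ on every interval of length at least $C_\eta$.*

*Proof.* Take $B$ from Lemma 4, with choice (ii) and $L=1$. Define

$$t(\boldsymbol b,\boldsymbol r)=\sum_{\boldsymbol l}\sqrt{p(\boldsymbol l|\boldsymbol b)\,p(\boldsymbol l|\boldsymbol b,\boldsymbol r)}\in[0,1],$$

and define $t'(\boldsymbol l,\boldsymbol b)$ by reflection. Because $\psi$ is nonnegative, the conditional state has amplitudes $\sqrt{p(\boldsymbol l,\boldsymbol r|\boldsymbol b)}$. Its overlap with the product vector $\sqrt{p(\boldsymbol l|\boldsymbol b)p(\boldsymbol r|\boldsymbol b)}$ is

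$$o_{\boldsymbol b}=\mathbb E[t\,|\,\boldsymbol b]=\mathbb E[t'\,|\,\boldsymbol b].$$

Write $\bar t=\mathbb E\,t$. Direct substitution gives

$$\langle X_B\rangle=\mathbb E\,t^2,\qquad\langle Y_B\rangle=\mathbb E\,t'^2\le\bar t,\qquad\langle X_BY_B\rangle=\mathbb E\,o_{\boldsymbol b}^2\ge\bar t^{\,2}.$$

Lemma 4 therefore yields $\bar t^{\,2}\le\bar t\,\mathbb E\,t^2+\zeta$, that is,

$$\mathbb E[t(1-t)]\le\zeta/\bar t.$$

The area law now rules out small values of $t$. We have $-2\log t\le D_{\rm KL}\big(p(\cdot|\boldsymbol b,\boldsymbol r)\,\|\,p(\cdot|\boldsymbol b)\big)$, and so

$$\mathbb E[-2\log t]\le I(\boldsymbol l:\boldsymbol r\,|\,\boldsymbol b)\le I(\boldsymbol l:\boldsymbol b\boldsymbol r)\le S_*.$$

Jensen's inequality gives $\bar t\ge e^{-S_*/2}$. For $0<t_0<1$, split according to whether $t\ge t_0$, and apply Markov's inequality on the event $t<t_0$. We find

$$\delta(B)\le1-\mathbb E\,o_{\boldsymbol b}^2\le2\,\mathbb E(1-t)\le\frac{2\zeta e^{S_*/2}}{t_0}+\frac{S_*}{\log(1/t_0)}.$$

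Choose $t_0$ small and then $\zeta$ small. Fact 1 transfers the bound to the enclosing interval. ∎

### D. The threshold one half

**Lemma 6.** *If $\delta\le\frac12-\nu$ on all intervals of length $L$, then for each $\eta>0$ we have $\delta\le\eta$ on all intervals of length at least $C_{\eta,\nu}L$.*

*Proof.* Take $B$ from Lemma 4, with choice (i). Let $\mu$ be the random variable that equals $\mu_j(\boldsymbol b)$ with probability $p(\boldsymbol b)\mu_j(\boldsymbol b)$. The Schmidt decomposition gives $\langle X_B\rangle=\langle Y_B\rangle=\mathbb E\,\mu$ and $\langle X_BY_B\rangle=\mathbb E\,\mu^2$. Hence $\operatorname{Var}\mu\le\zeta$.

Since $\mu_j\le\frac12$ for $j\ge2$, we have $\mathbb P(\mu\le\frac12)\ge\delta(B)$. By Fact 1, $\mathbb E_{\boldsymbol b}\,\mu_1\ge\frac12+\nu$. It follows that $\mu_1\ge\frac{1+\nu}2$ with probability at least $\nu$, so $\mathbb P(\mu\ge\frac{1+\nu}2)\ge\nu/2$. With $\mu'$ an independent copy of $\mu$,

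$$\zeta\ge\tfrac12\mathbb E(\mu-\mu')^2\ge\delta(B)\cdot\frac\nu2\cdot\frac{\nu^2}4.$$

Take $\zeta=\eta\nu^3/8$ and use Fact 1. ∎

## V. Representability bounds

*Proof of Theorem 3.* Apply Lemma 5 for (a), Lemma 3 for (b), and Lemma 6 for (c), each with $\eta=\delta_0$. Then apply Lemma 2. ∎

*Proof of Theorem 1.* For blocks of length $\ell$, Theorem 3 and Fact 1 give

$$\mathbb E\sum_j\sqrt{\delta(B_j)}\le Cne^{-c'\ell},$$

where $c'>0$ also depends on $\kappa$ in case (b). Choose $\ell=O(\log(n/\varepsilon))$ so that the right side is at most $\varepsilon^{3/2}/2$. The hypothesis of Proposition 1(b) then holds in case (a). In case (b), it holds with probability at least $1-\varepsilon$ by Markov's inequality. If this choice gives $\ell\ge n$, use $\ell=\lceil n/2\rceil$ instead, so that both defects vanish. The sampling and algorithmic claims were proved in the End Matter. ∎

*Proof of Theorem 2.* The lower bound is Proposition 1(a). For the upper bound, use Theorem 3(c) with $\nu=1/6$ and $L=\ell_{\rm F}$, and apply Proposition 1(b) as above.

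For the last claim, take the constant $L$ from Lemma 3, with $\eta=1/3$ and random Pauli axes. Cut the chain into blocks of length $L$. Each full block has a Pauli basis with $\delta\le1/3$, and these choices do not interfere, by Fact 1. Every interval of length $2L$ contains a full block, so $\ell_{\rm F}\le2L$ in the resulting basis. ∎

## VI. Case study: group chains

Theorem 4 follows by applying classical circuit results to a group version of the cluster state.

Let $G$ be a finite group, and let $V$ be a unitary on $\mathbb C^G$ whose entries all have modulus $|G|^{-1/2}$. Arrange registers in the order $a_1,e_1,a_2,\dots,e_N,a_{N+1}$, each encoded in $\lceil\log_2|G|\rceil$ qubits. With $g_0=g_{N+1}=1$, define

$$\psi_G=|G|^{-N/2}\sum_{g_1,\dots,g_N}\ \bigotimes_{i=1}^{N+1}|g_{i-1}^{-1}g_i\rangle_{a_i}\ \bigotimes_{i=1}^NV|g_i\rangle_{e_i}.$$

A local circuit of constant depth prepares this state from a product state. Conjugating single-site projectors by that circuit gives a gapped chain with ground state $\psi_G$. The amplitudes have modulus $A=|G|^{-N}$ if $a_1\cdots a_{N+1}=1$, and vanish otherwise.

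*Proof of Theorem 4.* Suppose a unit vector $\widetilde\psi$ has infidelity at most $1/64$ with $\psi_G$. Then $\|\psi_G-z\widetilde\psi\|^2\le1/64$ for some $|z|\le1$.

There are $A^{-2}$ choices of $(a_1,\dots,a_N,\boldsymbol e)$. By Markov's inequality, for at least three quarters of them the amplitude error is at most $A/4$ at every value of $a_{N+1}$. For these choices, $|\widetilde\psi|$ is largest at $a_{N+1}=(a_1\cdots a_N)^{-1}$, by a margin of at least $A/2$.

(a) Take $G=\mathbb Z_2$, with $V$ the Hadamard gate, and let $\widetilde\psi\propto e^K$. For some fixed $\boldsymbol e$, the real polynomial

$$\operatorname{Re}K\big|_{a_{N+1}=0}-\operatorname{Re}K\big|_{a_{N+1}=1}$$

has sign $(-1)^{a_1+\cdots+a_N}$ on at least three quarters of its inputs. A real polynomial of degree $D<N$ fails to have this sign on at least $\sum_{k\le(N-D-1)/2}\binom Nk$ inputs [25]. Hence $\deg K=\Omega(\sqrt N)$.

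An RBM of infidelity at most $1/100$ can be made nowhere vanishing by slightly changing its hidden biases, while keeping the infidelity below $1/64$. It then has a logarithm whose degree is at most the larger of one and its maximum connectivity. This proves the second claim.

(b) Take $G=A_5$. Given a word $w_1,\dots,w_N$, use Kilian's randomization [26]: put $a_i=r_{i-1}^{-1}w_ir_i$, with $r_0=1$ and independent uniform $r_1,\dots,r_N$. The $a_i$ are then independent and uniform. Choose $\boldsymbol e$ uniformly as well.

If $\widetilde\psi$ is shallow, a constant-depth threshold circuit can compare the moduli of the 60 amplitudes indexed by $a_{N+1}$. Precision $2^{-n}$ suffices because $A\ge2^{-n/2}$. With probability at least $3/4$, the comparison returns $(w_1\cdots w_Nr_N)^{-1}$, which determines $w_1\cdots w_N$.

A majority over $O(N)$ parallel trials has error probability below $60^{-N}$. Some fixed choice of the randomness therefore works for every word. The word problem of $A_5$ is complete for $\mathsf{NC}^1$ [27], so $\mathsf{TC}^0=\mathsf{NC}^1$. ∎

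*Sharpness.* The state $\psi_{\mathbb Z_2}$ is the cluster chain in the $X$ basis. Measure any interval that contains neither end. The remaining state is a sum of two product vectors of equal norm, labelled by the parity of the $a_i$ on the left. They are orthogonal on both sides, so $\delta=1/2$ at every length. Theorem 3(c) thus fails at $\nu=0$.

In a random Pauli basis, with probability tending to one, some interior run of $\lfloor\frac12\log_3n\rfloor$ sites keeps its original axes. That run still has $\delta=1/2$. Proposition 1(a) then forces range $\Omega(\log n)$ at any infidelity below $1/2$, matching Theorem 1(b).
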